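# Spherical Shocks, Uncertain Restrictions, and the Identified Set of Mean Independent Structural Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines the identified set of a structural vector autoregression whose shocks are only assumed to be mean independent. Under a regularity condition that covers light-tailed shocks and standard stochastic volatility models, the model is locally identified if and only if no pair of shocks is spherical. In that case at most $n+(r-2)n(n-1)/2$ combinations of the $n$ reduced form shocks qualify as a structural shock, where $r$ is the order of the moments that reveal the lack of sphericity. The bound is attained for $r=2,3,4$, every finite configuration of such combinations occurs, and the regularity condition cannot be dropped. For almost every impact matrix, potentially invalid zero restrictions that suffice to label the shocks also remove the remaining ambiguity. As few as $n-1$ valid zeros can be enough, and a penalized estimator finds out which restrictions are valid.

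## 1 Introduction

Identification of structural vector autoregressions (SVAR) by non-Gaussianity rests on a necessary and sufficient condition. Independent shocks are identified up to sign and order if and only if at most one of them is Gaussian, see Comon (1994), Lanne et al. (2017), and Gouriéroux et al. (2017). Independence, however, rules out shared volatility, see Montiel Olea et al. (2022). Keweloh (2023) argues that mean independence is the appropriate assumption, because it allows for shared volatility and lets impulse responses be read as expected responses. He also observes that economic knowledge is needed in any case to label the shocks, and he brings it in through zero restrictions that may be wrong.

This leaves two questions. What does mean independence identify, and how much is left for the restrictions to do?

The existing answers to the first question use moments of a fixed order. Mesters and Zwiernik (2024) and Keweloh (2023) identify skewed shocks, and the latter returns to independence for shocks without skewness. Mesters and Zwiernik (2024) also give sufficient conditions based on even moments. Ribot et al. (2025) prove generic identification under pairwise mean independence and give criteria for single cumulant tensors. They leave open the characterization based on all cumulants. Mesters et al. (2026) obtain generic identification in recursive models. None of these results describes the identified set of an arbitrary mean independent SVAR.

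This study provides that description. The role of two Gaussian shocks is taken over by a *spherical pair*, meaning two shocks that can be rotated without changing the joint distribution of all shocks. A spherical pair obviously prevents identification. The main result is that, under a regularity condition, it is the only source of an infinite identified set. Outside the spherical pairs, the data leave a list of candidate shocks whose length is at most quadratic in the dimension for a given moment order. No structure is imposed on the dependence of the shocks beyond mean independence. The description cannot be refined, since every finite list containing the true shocks arises from some distribution.

The answer to the second question follows from the first. For almost every impact matrix, potentially invalid zero restrictions select a shock under mean independence if and only if they would select it when the distribution of the shocks is known up to sign and order. A researcher who labels shocks by such restrictions therefore gains no identifying power from assuming independence.

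Two classical characterizations are related to the main result. Eaton (1986) derives sphericity from conditional mean restrictions in *all* directions, and Kagan et al. (1973) derive Gaussianity from conditional mean restrictions on *independent* variables. The proof here takes a different route. Each candidate shock defines an invariant hyperplane of the gradient flow of a moment polynomial. Counting invariant hyperplanes by the degree of a determinant is an idea from the theory of polynomial vector fields, see Pereira (2001) and Llibre and Medrado (2007). It gives no information if the determinant vanishes identically. The new step is to construct, for gradient flows, a determinant that is non-zero whenever there is no rotational symmetry.

Section 2 sets up the model and Section 3 derives the identified set. Section 4 adds potentially invalid restrictions and Section 5 applies the results to a set of oil and stock market restrictions. Section 6 concludes. All proofs are in the appendix.

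## 2 Overview: SVAR

The SVAR has $n\ge2$ variables and is given by
$$y_t=\nu+A_1y_{t-1}+\dots+A_py_{t-p}+u_t,\qquad u_t=B_0\varepsilon_t,$$
where $B_0$ is invertible with columns $b_j$ and elements $b_{ij}$. As in Keweloh (2023), the reduced form shocks $u_t$ are taken to be observed. Let $z_t$ be an observed random vector, for example a regime indicator or lagged reduced form shocks. A constant $z_t$ is allowed and gives the usual definition of mean independence. The time index is dropped until Section 4.2, and $\iota_1,\dots,\iota_n$ denote the coordinate vectors.

**Assumption 1.** $E[\varepsilon_i^2]=1$ and $E[\varepsilon_i\mid\varepsilon_{-i},z]=0$ for $i=1,\dots,n$, where $\varepsilon_{-i}$ collects all shocks except $\varepsilon_i$.

The *identified set* $\mathcal I$ consists of all invertible $B$ whose innovations $e(B):=B^{-1}u$ satisfy Assumption 1. A unit vector $v$ is a *candidate* if
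$$E[v'\varepsilon\mid(I-vv')\varepsilon,\,z]=0 .$$
The set of candidates is denoted by $\mathcal V$. It contains $\pm\iota_1,\dots,\pm\iota_n$. Since Assumption 1 implies an identity covariance matrix,
$$\mathcal I=\{B_0Q:\ Q\text{ is orthogonal and all its columns belong to }\mathcal V\}.\tag{1}$$

## 3 Mean independent SVAR

### 3.1 Intuition

Mean independence can fail to identify the shocks in two ways. First, let $\varepsilon=\sigma\eta$, where $\eta$ is a bivariate standard normal vector and $\sigma$ is an independent, non-constant volatility factor. Both shocks are non-Gaussian, but every rotation of them has the same distribution. Hence every direction is a candidate.

Second, let $\varepsilon_1$ and $\varepsilon_2$ be independent draws from one symmetric non-Gaussian distribution. The innovations $(\varepsilon_1\pm\varepsilon_2)/\sqrt2$ are mean independent, because the sign of either one can be changed without affecting their joint distribution. This type of example is known, see Ribot et al. (2025). It also shows that the second statement of Proposition 1 in Keweloh (2023) needs a further condition, such as distinct kurtoses.

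With two shocks it is easy to see that the ambiguity is either total or finite. Consider $f(x)=E[(x'\varepsilon)^r]$. If $v$ is a candidate, the derivative of $f$ in direction $v$ is zero on the line orthogonal to $v$. Thus the angular derivative $x_1\partial_2f-x_2\partial_1f$ vanishes on that line. It is a polynomial of degree $r$, so either $f$ is rotation invariant or there are at most $r$ such lines.

With more shocks, the lines become hyperplanes, and no single angular derivative needs to vanish on them. A curve of candidates might then mix many shocks without reflecting any symmetry. The next subsection shows that this does not happen.

### 3.2 Identification

A pair $i\ne j$ is *spherical* if $(R\varepsilon,z)$ has the same distribution as $(\varepsilon,z)$ for every rotation $R$ of the coordinates $i$ and $j$. For independent shocks and constant $z$, Maxwell's theorem shows that this holds exactly when both shocks are Gaussian.

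For $r\ge2$, let $\mathcal F_r$ be the linear span of the moment polynomials
$$x\mapsto E[w(z)(x'\varepsilon)^k],\qquad 1\le k\le r,$$
where $w$ is bounded and measurable with $E[|w(z)|\,|\varepsilon|^k]<\infty$. A pair is *separated at order $r$* if some $f\in\mathcal F_r$ is not invariant under rotations of $(x_i,x_j)$. For example, a pair is separated

- at order two if the conditional variances of the two shocks given $z$ differ,
- at order three if third moments are finite and one of the two shocks is skewed,
- at order four if fourth moments are finite and $E[\varepsilon_i^4]=E[\varepsilon_j^4]=3E[\varepsilon_i^2\varepsilon_j^2]$ fails.

**Assumption 2.** Every pair that is not spherical is separated at some finite order.

The assumption allows for spherical pairs and does not require all moments to exist.

**Lemma 1.** *Under Assumption 1, each of the following conditions implies Assumption 2.*

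1. *$E[\exp(c|\varepsilon|)\mid z]<\infty$ almost surely for some $c>0$.*
2. *Fourth moments are finite and $\varepsilon_i=\sigma_i\eta_i$ with arbitrarily dependent volatilities $\sigma_i>0$. The $\eta_i$ have mean zero and unit variance, are mutually independent, and are jointly independent of $(\sigma,z)$. Each $\eta_i$ is Gaussian, skewed, or has positive excess kurtosis.*

The following proposition is the main result.

**Proposition 1.** *Let Assumptions 1 and 2 hold. The shocks split into groups $J_0,J_1,\dots,J_K$, with $|J_k|\ge2$ for $k\ge1$, such that a pair is spherical if and only if it lies within one of $J_1,\dots,J_K$. Let $m=|J_0|$ and let $S_k$ be the set of unit vectors supported on $J_k$.*

1. *There is a finite set $F$ of unit vectors supported on $J_0$ such that*
$$\mathcal V=F\cup S_1\cup\dots\cup S_K.\tag{2}$$
2. *If all pairs in $J_0$ are separated at order $r$, the number of elements of $F$, up to sign, is at most*
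$$m+(r-2)\,\frac{m(m-1)}{2}.\tag{3}$$
3. *The following are equivalent: $B_0$ is an isolated point of $\mathcal I$; the set $\mathcal I$ is finite; no pair of shocks is spherical.*

*Proof.* See Appendix B. The main step is Lemma 3 in Appendix A. ∎

No candidate mixes a spherical group with any shock outside that group. The bound (3) also places the usual sources of statistical identification on one scale, and it is attained for every $m$ at each of the usual orders.

- For $r=2$ the bound is $m$, so the true shocks are the only candidates in $F$. This is identification through heteroskedasticity, see Sentana and Fiorentini (2001) and Rigobon (2003).
- For $r=3$ the bound is $m(m+1)/2$. It is attained by i.i.d. skewed shocks, whose candidates are $\iota_i$ and $(\iota_i-\iota_j)/\sqrt2$.
- For $r=4$ the bound is $m^2$. It is attained by i.i.d. symmetric shocks with non-zero excess kurtosis, whose candidates are $\iota_i$ and $(\iota_i\pm\iota_j)/\sqrt2$.

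In the last two cases, each listed vector $v$ is a candidate because the reflection $I-2vv'$ preserves the distribution.

**Remark 1.** The bound is also available if only one shock of interest is mean independent of the rest. Drop Assumptions 1 and 2 and keep $E[\varepsilon\varepsilon']=I$. Suppose that for every plane in $\mathbb R^n$ some $f\in\mathcal F_r$ is not invariant under rotations of that plane. Then $\mathcal V$ has at most $n+(r-2)n(n-1)/2$ elements up to sign.

### 3.3 Sharpness

One might hope to restrict the set $F$ further, to remove Assumption 2, or to condition on fewer shocks. None of this is possible.

**Proposition 2.** *Let $z$ be constant.*

1. *Take any partition $J_0,\dots,J_K$ with $|J_k|\ge2$ for $k\ge1$. Take any finite set $F=-F$ of unit vectors supported on $J_0$ that contains $\iota_j$ for all $j\in J_0$. Then (2) holds for some distribution that satisfies Assumptions 1 and 2.*
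2. *For every $\alpha\in(0,1)$ there is a distribution that satisfies Assumption 1 and $E[\exp(|\varepsilon|^\alpha)]<\infty$, has no spherical pair, and has $B_0Q\in\mathcal I$ for all orthogonal $Q$ close to the identity.*
3. *For $n\ge3$ there is a distribution that satisfies Assumptions 1 and 2, has no spherical pair, and has the following property. After any rotation of the first two shocks, each innovation has mean zero given any $n-2$ of the others.*

*Proof.* See Appendix B. ∎

The first statement and Proposition 1 together classify the identified sets that can occur under Assumptions 1 and 2. The second statement shows that the exponent one in the first condition of Lemma 1 cannot be lowered. The third shows that Proposition 1 fails as soon as a single shock is left out of the conditioning set. In particular, it fails under pairwise mean independence when $n\ge3$.

## 4 Adding potentially invalid restrictions

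### 4.1 Labeling

Let $\mathcal R\subseteq\{1,\dots,n\}^2$ list the elements of $B_0$ that the researcher suspects to be zero. It is unknown which of these restrictions are valid. The number of restrictions that a matrix violates is
$$\rho(B):=\#\{(i,j)\in\mathcal R:\ B_{ij}\ne0\}.$$
The restrictions *select shock $j$* from a set of matrices if every minimizer of $\rho$ over that set has $j$-th column $\pm b_j$.

As a benchmark, let $\mathcal I_0\subseteq\mathcal I$ consist of the matrices $B_0Q$ such that $Q$ is orthogonal with all columns in
$$\{\pm\iota_j:j\in J_0\}\cup S_1\cup\dots\cup S_K .$$
The innovations of any such matrix have the distribution of the true shocks, jointly with $z$ and up to sign and order. Even a researcher who knew this distribution could not exclude any element of $\mathcal I_0$. Without spherical pairs, $\mathcal I_0$ contains only the sign permutations of $B_0$. Selecting a shock from $\mathcal I_0$ is then just the labeling problem, which also arises for independent shocks.

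**Assumption 3.** For all $v\in F$ and all $i$, if $\sum_lb_{il}v_l=0$, then $b_{il}v_l=0$ for every $l$.

The assumption excludes exact cancellations. For example, with i.i.d. shocks and $b_{11}=b_{12}\neq0$, the candidate shock $(\varepsilon_1-\varepsilon_2)/\sqrt2$ has no impact on the first variable by coincidence. Fix the distribution of $(\varepsilon,z)$ and the positions of the zeros in $B_0$. Because $F$ is finite, Assumption 3 can fail only on finitely many hyperplanes in the space of the remaining elements. It therefore holds for almost every $B_0$ with the given zeros.

**Proposition 3.** *Let Assumptions 1 to 3 hold.*

1. *A set of zero restrictions is satisfied by some matrix in $\mathcal I$ if and only if it is satisfied by some matrix in $\mathcal I_0$.*
2. *For every list $\mathcal R$ and every $j$, the restrictions select shock $j$ from $\mathcal I$ if and only if they select it from $\mathcal I_0$.*

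*Proof.* See Appendix B. The proof combines Proposition 1 with a matching argument of the kind used in sparse component analysis, see Zheng et al. (2022). ∎

Mean independence thus rejects the same restrictions, and leads to the same selected shocks, as knowledge of the entire distribution would.

The condition is easy to check in the following case. Suppose that there is no spherical pair and that $\mathcal R$ contains all zeros of $B_0$, possibly along with false restrictions. Let $Z_j=\{i:b_{ij}=0\}$ and $R_l=\{i:(i,l)\in\mathcal R\}$. All permutations of $B_0$ have the same number of zeros, and every zero of $B_0$ itself matches a restriction. Therefore,
$$\text{a permutation minimizes }\rho\iff\text{it moves each column }j\text{ to a position }l\text{ with }Z_j\subseteq R_l.\tag{4}$$

Consider the recursive list, for which $R_l=\{1,\dots,l-1\}$. If $b_{12}=b_{23}=\dots=b_{n-1,n}=0$, then (4) prevents any column from moving to the left, which leaves only the true order. These $n-1$ zeros select all shocks, even if the other $(n-1)(n-2)/2$ recursive restrictions are false. Identification from the covariance matrix alone needs at least $n(n-1)/2$ restrictions, all of them valid.

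No list with fewer than $n-1$ valid restrictions selects all shocks. Two columns then satisfy none of their restrictions, and exchanging them does not increase $\rho$.

### 4.2 Estimation

The adaptive weights in Keweloh (2023) require a first-step estimator that is consistent without the restrictions. No such estimator exists if $\mathcal I$ contains several distinct solutions. The restrictions and the conditional mean conditions are therefore used in a single step.

Let $\mathbb A$ be the set of $n\times n$ matrices with rows of unit length. For $A\in\mathbb A$ write $e_t=Au_t$ and define
$$M_T(A):=\frac1{T^2}\sum_{i=1}^n\sum_{s,t=1}^Te_{is}e_{it}\exp\Big(-\tfrac12|e_{-is}-e_{-it}|^2-\tfrac12|z_s-z_t|^2\Big).$$
This is an integrated conditional moment criterion in the sense of Bierens (1982). Following the idea of moment selection in Andrews (1999), let
$$\hat A\in\operatorname*{arg\,min}_{A\in\mathbb A}\ M_T(A)+\lambda_T\,\rho(\operatorname{adj}A).$$
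The adjugate $\operatorname{adj}A$ has the same zeros as $A^{-1}$ and is also defined for singular $A$. Let $\hat B$ be $\hat A^{-1}$, with columns rescaled so that the innovations have unit sample second moments. If $\hat A$ is singular, $\hat B$ is arbitrary.

**Proposition 4.** *Let Assumptions 1 to 3 hold and let the restrictions select every shock from $\mathcal I_0$. Let $(\varepsilon_t,z_t)$ be stationary and ergodic with $E[\varepsilon_{it}\mid\varepsilon_{-it},z_t,(\varepsilon_s,z_s)_{s<t}]=0$. If $\lambda_T\to0$ and $T\lambda_T\to\infty$, then the following holds.*

1. *$\hat B$ converges in probability to $B_0$, up to the signs of the columns.*
2. *With probability tending to one, $\hat B$ satisfies every valid restriction in $\mathcal R$ and no invalid one.*

*Proof.* See Appendix B. ∎

The estimator does not require knowledge of $r$, of the spherical groups, or of the valid restrictions. The result is pointwise. It does not justify confidence bands that ignore the selection of restrictions, see Leeb and Pötscher (2005).

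## 5 Application: Oil and stock market restrictions

Keweloh (2023) studies oil production, economic activity, the oil price, and stock prices. His fourth shock is a stock market information shock, and his uncertain restrictions are
$$b_{12}=b_{14}=b_{21}=b_{23}=b_{24}=0 .$$
Hence $R_1=R_3=\{2\}$, $R_2=\{1\}$, and $R_4=\{1,2\}$. His identification argument relies on three of the four shocks being skewed.

Suppose instead that Assumptions 1 to 3 hold, that no pair is spherical, and that $B_0$ has no zeros outside the list. If $b_{14}=b_{24}=0$, then $Z_4$ is contained only in $R_4$. By (4) and Proposition 3, the restrictions select the information shock. This remains true if no shock is skewed, if the shocks share their volatility, and if the other three restrictions are false. In contrast, the list cannot distinguish the oil supply shock from the oil-specific demand shock, because $R_1=R_3$.

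## 6 Conclusion

Under a regularity condition that cannot be dropped, the identified set of a mean independent SVAR is generated by rotations within spherical groups and by a finite list of further candidate shocks. Local identification is therefore equivalent to the absence of spherical pairs. Mean independence alone does not always remove the finite ambiguity. For almost every impact matrix, however, any potentially invalid zero restrictions that label the shocks remove it as well. Whether the bound (3) can be lowered in general for moments of order five and higher is left open.

## Appendix A: Invariant hyperplanes of gradient flows

Let $f$ be a real polynomial on $\mathbb R^n$ and write $\partial_vf=v'\nabla f$. Call a unit vector $v$ a *mirror* of $f$ if $\partial_vf$ vanishes on $v^\perp$. Equivalently,
$$\partial_vf=(v'x)\,g_v$$
for a polynomial $g_v$, called the *cofactor* of $v$. This does not require $f$ to be symmetric under reflection in $v^\perp$.

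**Lemma 2.** *Let $W$ be a subspace of dimension at least two and let $g$ be a polynomial with $\partial_af=(a'x)g$ for all $a\in W$. Then $f$ is invariant under rotations of $W$, and every mirror that is not orthogonal to $W$ has cofactor $g$.*

*Proof.* For $a,b\in W$ we have $(b'x)\partial_af-(a'x)\partial_bf=0$, which gives the invariance of $f$. Let $x_W$ be the projection of $x$ on $W$. Since $|x_W|^2g=x_W'\nabla f$, the polynomial $g$ is invariant too.

Write the mirror as $v=a+b$ with $0\ne a\in W$ and $b\perp W$. The polynomial
$$h:=\partial_vf-(v'x)g=\partial_bf-(b'x)g$$
vanishes on $v^\perp$ by the first expression. It is invariant under rotations of $W$ by the second. Every $x$ with $|b'x|<|a|\,|x_W|$ can be moved into $v^\perp$ by such a rotation. Thus $h$ vanishes on a non-empty open set, and $h=0$. ∎

**Lemma 3.** *Let $f$ have degree at most $r$, where $r\ge2$. Let $v_1,\dots,v_m$ be linearly independent mirrors with pairwise distinct cofactors $g_1,\dots,g_m$. Then their span contains at most $m+(r-2)m(m-1)/2$ mirrors up to sign.*

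*Proof.* Let $W$ be the span. For almost every $y\in W^\perp$, the polynomials $g_i(\cdot+y)$ are pairwise distinct on $W$. Every mirror of $f$ in $W$ is a mirror of the polynomial $f(\cdot+y)$ on $W$. We may therefore assume $m=n$.

Let $\mathbb K=\mathbb R(x_1,\dots,x_n)$ be the field of rational functions. For $\theta\in\mathbb K^n$ let $\partial_\theta=\sum_i\theta_i\partial_i$, acting elementwise on vectors. Let $D=\partial_{\nabla f}$ be the derivative along the gradient flow, and let $H$ be the Hessian of $f$.

A *word of length $a$* is a vector obtained from $x=(x_1,\dots,x_n)'$ by $a$ operations, each of which is $\theta\mapsto D\theta$ or $\theta\mapsto H\theta$. Let $\mathcal D$ be the $\mathbb K$-span of all words. By the product rule, it is closed under both operations. Define
$$\mathcal N=\{N\in\mathbb K^n:\ N'\theta=0\text{ for all }\theta\in\mathcal D\}.$$
Steps 1 to 4 show that $\mathcal N=\{0\}$, and Step 5 derives the bound.

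*Step 1: The functions that are constant along $\mathcal N$.* For $N\in\mathcal N$ and $\theta\in\mathcal D$,
$$(HN)'\theta=N'H\theta=0,\qquad(DN)'\theta=D(N'\theta)-N'D\theta=0 .$$
The first equation uses the symmetry of $H$. So $\mathcal N$ is closed under $H$ and $D$. Because $\partial_N\nabla f=HN$, the commutator of the two derivations is
$$D\partial_N-\partial_ND=\partial_{DN-HN},\qquad\text{where }DN-HN\in\mathcal N.\tag{5}$$
Let
$$\mathbb L=\{\varphi\in\mathbb K:\ \partial_N\varphi=0\text{ for all }N\in\mathcal N\}.$$
This is a field containing $\mathbb R$, and by (5) it is closed under $D$. It also contains every $\varphi\in\mathbb K$ that is algebraic over $\mathbb L$. Indeed, if $p$ is the minimal polynomial of $\varphi$ and $\dot p$ its derivative, then $\dot p(\varphi)\,\partial_N\varphi=0$ and $\dot p(\varphi)\ne0$.

*Step 2: A linear differential equation with coefficients in $\mathbb L$.* Put $\theta_a=D^ax$. We claim that $\partial_N\theta_a\in\mathcal N$ for all $N\in\mathcal N$ and all $a$. For $a=0$ this holds because $\partial_Nx=N$. The induction step follows from (5), which gives
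$$\partial_N\theta_{a+1}=D(\partial_N\theta_a)-\partial_{DN-HN}\theta_a .$$
Since all $\theta_a$ lie in $\mathcal D$, it follows that $\partial_N(\theta_a'\theta_b)=0$. Thus $\theta_a'\theta_b\in\mathbb L$ for all $a,b$.

Let $d$ be the first index such that $\theta_0,\dots,\theta_d$ are linearly dependent over $\mathbb K$, and write
$$\theta_d=\sum_{a<d}c_a\theta_a.\tag{6}$$
The Gram determinant of $\theta_0,\dots,\theta_{d-1}$ is a sum of squares of real polynomials that are not all zero, so it is non-zero. Take inner products of (6) with $\theta_0,\dots,\theta_{d-1}$ and apply Cramer's rule. This gives $c_a\in\mathbb L$, and hence $D^jc_a\in\mathbb L$ for all $j$.

*Step 3: Every cofactor $g_i$ belongs to $\mathbb L$.* Suppose that $g_i\notin\mathbb L$. By Step 1, $g_i$ is transcendental over $\mathbb L$. We first construct complex points at which all $D^jc_a$ take the same values while $g_i$ is unbounded.

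An intermediate field of a finitely generated field extension is finitely generated. Hence $\mathbb L=\mathbb R(\varphi)$ for some finite vector $\varphi$ of rational functions. The field $\mathbb C(\varphi)$ is algebraic over $\mathbb L$, so $g_i$ is transcendental over $\mathbb C(\varphi)$ as well.

Let $\Omega\subseteq\mathbb C^n$ be the set where $v_i'x\ne0$ and the denominators of $\varphi$ and of the $c_a$ do not vanish. All $D^jc_a$ are regular on $\Omega$. Let $Y$ be the Zariski closure of $\varphi(\Omega)$, which is irreducible. By transcendence, a polynomial that vanishes on the image of
$$(\varphi,g_i):\Omega\to Y\times\mathbb C$$
vanishes on all of $Y\times\mathbb C$. The map is therefore dominant. By Chevalley's theorem, the image of a dominant morphism of irreducible complex varieties contains a non-empty Zariski open set. Call this set $U$.

Write $D^jc_a=\alpha_{ja}(\varphi)/\beta_{ja}(\varphi)$ with polynomials $\alpha_{ja},\beta_{ja}$ such that $\beta_{ja}(\varphi)\ne0$ in $\mathbb K$. Choose $x^*\in\Omega$ with $(\varphi,g_i)(x^*)\in U$ and $\beta_{ja}(\varphi(x^*))\ne0$ for all $j,a$. This is possible because each of these countably many conditions fails only on a null set.

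The slice of $U$ over $\varphi(x^*)$ is a non-empty Zariski open subset of $\mathbb C$, so it is unbounded. Hence there are points $x^{(k)}\in\Omega$ with $\varphi(x^{(k)})=\varphi(x^*)$ and $|g_i(x^{(k)})|\to\infty$. By the choice of $x^*$,
$$D^jc_a(x^{(k)})=D^jc_a(x^*)\qquad\text{for all }j,a,k.\tag{7}$$

Now let $\gamma_k(s)$ be the local holomorphic solution of $\dot\gamma=\nabla f(\gamma)$ with $\gamma_k(0)=x^{(k)}$. The Taylor coefficients of $c_a(\gamma_k(s))$ at zero are $D^jc_a(x^{(k)})/j!$. By (7), this function equals a function $\bar c_a(s)$ that does not depend on $k$. Fix a disc around zero on which $\bar c_0,\dots,\bar c_{d-1}$ are holomorphic.

The $a$-th derivative of $\gamma_k$ is $\theta_a(\gamma_k)$. By (6), every coordinate of every $\gamma_k$ therefore solves the same linear equation
$$h^{(d)}=\sum_{a<d}\bar c_a\,h^{(a)}.\tag{8}$$
Solutions of (8) extend holomorphically to the whole disc. By the identity theorem, the extended $\gamma_k$ still solves $\dot\gamma=\nabla f(\gamma)$. Thus $h_k:=v_i'\gamma_k$ solves (8) and satisfies
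$$\dot h_k=g_i(\gamma_k)\,h_k,\qquad h_k(0)\ne0 .$$
In particular, $h_k$ has no zero in the disc.

Rescale each $h_k$ so that $(h_k(0),\dots,h_k^{(d-1)}(0))$ has length one. A subsequence then converges locally uniformly to a solution $h\not\equiv0$ of (8). By Hurwitz's theorem, a locally uniform limit of zero-free holomorphic functions on a disc is zero-free or identically zero. Hence $h(0)\ne0$, and along the subsequence
$$g_i(x^{(k)})=\dot h_k(0)/h_k(0)\to\dot h(0)/h(0).$$
This contradicts $|g_i(x^{(k)})|\to\infty$.

*Step 4: $\mathcal N=\{0\}$.* By Step 3, every $N\in\mathcal N$ satisfies
$$v_i'HN=\partial_N\big((v_i'x)g_i\big)=g_i\,v_i'N .$$
Since $\mathcal N$ is closed under $H$, iteration gives $v_i'H^aN=g_i^a\,v_i'N$. Write $x=\sum_i\mu_iv_i$, where the $\mu_i$ are non-zero linear forms in $x$. As $x\in\mathcal D$ and $H^aN\in\mathcal N$,
$$0=x'H^aN=\sum_{i=1}^ng_i^a\,\mu_i\,v_i'N,\qquad a=0,\dots,n-1 .$$
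The Vandermonde matrix of the distinct $g_i$ is invertible over $\mathbb K$. So $v_i'N=0$ for all $i$, and $N=0$. Consequently, $\mathcal D=\mathbb K^n$.

*Step 5: Counting.* Let $\mathcal D_a$ be the span of the words of length at most $a$. If $\mathcal D_a=\mathcal D_{a+1}$, then $\mathcal D_a$ is closed under both operations and equals $\mathcal D=\mathbb K^n$. Hence $\dim\mathcal D_a\ge a+1$ for $a\le n-1$. We can therefore choose linearly independent words $\omega_0,\dots,\omega_{n-1}$ such that $\omega_a$ has length at most $a$.

Each operation raises the degree by at most $r-2$. Thus $\Delta:=\det(\omega_0,\dots,\omega_{n-1})$ is a non-zero polynomial with
$$\deg\Delta\le\sum_{a=0}^{n-1}\big(1+a(r-2)\big)=n+(r-2)\frac{n(n-1)}2 .$$

Let $v$ be any mirror and put $\ell=v'x$, so that $D\ell=\ell g_v$. If $\theta$ is a polynomial vector and $\ell$ divides $v'\theta$, then $\ell$ also divides
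$$v'D\theta=D(v'\theta)\qquad\text{and}\qquad v'H\theta=(v'\theta)g_v+\ell\,\partial_\theta g_v .$$
By induction, $\ell$ divides $v'\omega$ for every word $\omega$. At each point of $v^\perp$, all columns of the determinant are therefore orthogonal to $v$, so $\ell$ divides $\Delta$. A non-zero polynomial has at most as many non-proportional linear factors as its degree. ∎

## Appendix B: Proofs of the results in the main text

**Proof of Lemma 1.** Take a pair $(i,j)$ that is not separated at any order. We show that it is spherical.

*Condition 1.* Let $C$ be a measurable set of values of $z$ on which $E[\exp(c|\varepsilon|)\mid z]$ is bounded. The finite measure $P(\varepsilon\in\cdot\,,z\in C)$ has an exponential moment and is therefore determined by its moments. These are invariant under rotations of the pair, so the measure is invariant. Up to a null set, every measurable set of values of $z$ is an increasing union of such sets $C$. Hence the pair is spherical.

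*Condition 2.* Invariance of the third moments under rotation by $180$ degrees shows that neither $\eta_i$ nor $\eta_j$ is skewed. Their kurtoses $\kappa_i,\kappa_j$ are thus at least three. Invariance of the fourth moments gives
$$0=E[\varepsilon_i^4+\varepsilon_j^4-6\varepsilon_i^2\varepsilon_j^2]=(\kappa_i-3)E[\sigma_i^4]+(\kappa_j-3)E[\sigma_j^4]+3E[(\sigma_i^2-\sigma_j^2)^2].$$
All three terms must vanish. Hence $\eta_i$ and $\eta_j$ are Gaussian and $\sigma_i=\sigma_j$ almost surely, so the pair is spherical. ∎

**Proof of Proposition 1.** Let $\mathcal F$ be the union of the spaces $\mathcal F_r$. If $v\in\mathcal V$ and $x\perp v$, then $x'\varepsilon$ is a function of $(I-vv')\varepsilon$. Therefore
$$\partial_vE[w(z)(x'\varepsilon)^k]=kE[w(z)(x'\varepsilon)^{k-1}v'\varepsilon]=0 .$$
So every candidate is a mirror of every $f\in\mathcal F$. In particular, $\partial_if=x_ig_i^f$ with $g_i^f$ linear in $f$, and
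$$x_j\partial_if-x_i\partial_jf=x_ix_j\,(g_i^f-g_j^f).$$
Thus $f$ is invariant under rotations of $(x_i,x_j)$ if and only if $g_i^f=g_j^f$. By Assumption 2, the pair is spherical if and only if this holds for all $f\in\mathcal F$. The latter condition is an equivalence relation. Let $J_1,\dots,J_K$ be its classes with at least two elements, and let $J_0$ collect the remaining shocks.

*Statements 1 and 2.* Let $k\ge1$. Rotations of pairs in $J_k$ generate all rotations of these coordinates. They preserve the distribution of $(\varepsilon,z)$ and hence map $\mathcal V$ to itself. They act transitively on $S_k$, which contains a coordinate vector. So $S_k\subseteq\mathcal V$.

Conversely, let $v\in\mathcal V$ have a non-zero element in $J_k$, and fix $f\in\mathcal F$. Apply Lemma 2 to the coordinate subspace $W$ of $J_k$, with $g$ the common cofactor of that group. It gives $\partial_af=(a'x)g$ for all $a\in W+\mathbb Rv$. If $v_l\ne0$, the mirror $\iota_l$ is not orthogonal to $W+\mathbb Rv$, and a second application of Lemma 2 gives $g_l^f=g$. As $f$ was arbitrary, $l\in J_k$. Hence $v\in S_k$.

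The set $F$ of all remaining candidates is thus supported on $J_0$. By Assumption 2, all pairs in $J_0$ are separated at some common order. Let $r$ be any such order. For each pair in $J_0$, the equation $g_i^f=g_j^f$ defines a proper subspace of $\mathcal F_r$. A real vector space is not a finite union of proper subspaces. Hence there is one $f\in\mathcal F_r$ whose cofactors $g_i^f$, $i\in J_0$, are pairwise distinct. Lemma 3, applied to $f$ and the vectors $\iota_i$ with $i\in J_0$, shows that $F$ is finite and satisfies (3).

*Statement 3.* Without spherical pairs, $\mathcal V=F$ is finite, and so is $\mathcal I$ by (1). If $\mathcal I$ is finite, then $B_0$ is isolated. If a pair is spherical, rotating it gives a curve in $\mathcal I$ through $B_0$, so $B_0$ is not isolated. ∎

**Proof of Remark 1.** The argument that candidates are mirrors does not use Assumptions 1 and 2. Choose a basis $v_1,\dots,v_m\in\mathcal V$ of the span of $\mathcal V$. If $v_i$ and $v_j$ had the same cofactor for all $f\in\mathcal F_r$, Lemma 2 would make every such $f$ invariant under rotations of their plane. This is excluded. As above, one $f\in\mathcal F_r$ then has pairwise distinct cofactors, and Lemma 3 applies with $m\le n$. ∎

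**Proof of Proposition 2.** Let $\phi$ be the characteristic function of $\varepsilon$. By uniqueness of Fourier transforms, $v'\varepsilon$ has mean zero given the projection of $\varepsilon$ on a subspace if and only if $\partial_v\phi$ vanishes on that subspace. In particular, $v\in\mathcal V$ if and only if $\partial_v\phi=0$ on $v^\perp$. Every differentiable radial function has this property for all $v$.

*Statement 1.* Let $\Pi$ be the product of $(v'x)^2$ over $v\in F$. Let $p_1,\dots,p_L$ list the homogeneous polynomials
$$\sum_{j\in J_k}x_j^2\quad(k\ge1)\qquad\text{and}\qquad\Pi\,x_ax_b\quad(a,b\in J_0).$$
Every vector in $F\cup S_1\cup\dots\cup S_K$ is a mirror of all of them.

Conversely, let $v$ be a common mirror. The first group of polynomials forces the projection of $v$ on each $J_k$, $k\ge1$, to be a multiple of $v$. So $v$ lies in some $S_k$ or is supported on $J_0$. Suppose that it is supported on $J_0$ and $v\notin F$. Then $|J_0|\ge2$, and there is a non-zero $b\perp v$ supported on $J_0$. The polynomial $\Pi\,(v'x)(b'x)$ is a linear combination of the $p_l$. On $v^\perp$, its derivative in direction $v$ equals $\Pi\,(b'x)$, which is not identically zero there. This is a contradiction.

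Let $P=\sum_l|x|^{2d_l}p_l$, with integers $d_l\ge0$ chosen so that the summands have distinct degrees of at least four. The mirrors of $P$ are then exactly the common mirrors of the $p_l$. Since $P$ is real and even, $P(x)e^{-|x|^2/4}$ is the Fourier transform of $q(y)e^{-|y|^2}$ for a real polynomial $q$. The absolute value of the latter function is bounded by a multiple of the standard normal density. For small $\delta>0$,
$$\phi(x)=e^{-|x|^2/2}+\delta P(x)e^{-|x|^2/4}\tag{9}$$
is therefore the characteristic function of a density with Gaussian tails. It has mean zero and identity covariance because $P(x)=O(|x|^4)$ near zero. Its candidates are the mirrors of $P$. This gives (2) and Assumption 1, and Assumption 2 follows from Lemma 1.

*Statement 2.* The construction uses the infinite product of Ingham (1934). Choose $\alpha<\beta<\tau<1$ and $a_l=c\,l^{-1/\tau}$, with $c$ such that $\sum_{l\ge1}a_l=1/2$. The function
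$$\psi(s)=\prod_{l\ge1}\frac{\sin(a_ls)}{a_ls}$$
is the characteristic function of a random variable with values in $[-1/2,1/2]$. Each factor with $a_l|s|\ge2$ has absolute value at most $1/2$. Hence $|\psi(s)|\le2^{1-(c|s|/2)^\tau}$.

Let $p_0$ be the density proportional to $\exp(-|y|^\beta)$ and let
$$h(y)=\cos(y_1+\dots+y_n)\prod_{i=1}^n\psi(y_i).$$
Then $|h|$ is bounded by a multiple of $p_0$. The Fourier transform $\hat h$ is non-zero and supported in $C\cup(-C)$, where $C=[1/2,3/2]^n$. For small $\delta>0$, the function $p_0+\delta h$ is thus a density with the same moments as $p_0$.

If $v$ is close to a coordinate vector, then $v^\perp$ misses $C\cup(-C)$. The characteristic function agrees with a radial function near $v^\perp$, so $v$ is a candidate. No pair is spherical, because rotations of any two coordinates can move every point of $C\cup(-C)$ out of that set, so that $\hat h$ is not invariant. Multiplying the shocks by a common constant gives unit variances and preserves these properties. The moment condition holds because $\alpha<\beta$.

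*Statement 3.* Use (9) with $J_0=\{1,\dots,n\}$ and $F=\{\pm\iota_1,\dots,\pm\iota_n\}$. There is no spherical pair because $\mathcal V$ is finite. The polynomial $P$ is divisible by $x_1^2\cdots x_n^2$. Hence $\nabla\phi(x)$ is proportional to $x$ whenever some coordinate of $x$ is zero.

Let $Q$ rotate the first two coordinates, and let $x$ lie in the span of $n-2$ columns of $Q$. If a column $j\ge3$ is omitted, then $x_j=0$. Otherwise the first two columns are omitted and $x_1=0$. In both cases $\partial_v\phi(x)=0$ for each omitted column $v$, which is the claim. ∎

**Proof of Proposition 3.** Let $B=B_0Q\in\mathcal I$. By Proposition 1, each column of $Q$ is supported on a single group $J_k$. Since $Q$ is orthogonal, exactly $m$ columns are supported on $J_0$. Let $C$ be the set of their positions.

The matrix $(Q_{lj}^2)_{l\in J_0,\,j\in C}$ is doubly stochastic. By the Birkhoff–von Neumann theorem, it is a convex combination of permutation matrices. Hence there are bijections $\pi:C\to J_0$ with $Q_{\pi(j)j}\ne0$ for all $j\in C$. Moreover, every non-zero element of this matrix is used by at least one such bijection.

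For such a $\pi$, obtain $B^\pi$ from $B$ by replacing column $j$ with $b_{\pi(j)}$ for every $j\in C$. Then $B^\pi\in\mathcal I_0$. If $B_{ij}=0$ with $j\in C$, Assumption 3 gives $b_{i\pi(j)}=0$. Thus $B^\pi$ has a zero wherever $B$ has one. Together with $\mathcal I_0\subseteq\mathcal I$, this proves the first statement.

It also shows that $\rho$ has the same minimum on both sets. Every minimizer over $\mathcal I_0$ is therefore a minimizer over $\mathcal I$, so selection from $\mathcal I$ implies selection from $\mathcal I_0$.

Conversely, suppose that shock $j$ is selected from $\mathcal I_0$, and let $B$ minimize $\rho$ over $\mathcal I$. Every $B^\pi$ then minimizes $\rho$ over $\mathcal I_0$ and has $j$-th column $\pm b_j$. If $j\notin C$, this is also the $j$-th column of $B$. If $j\in C$ and $Q_{lj}\ne0$, choose $\pi$ with $\pi(j)=l$. Then $b_l=\pm b_j$, which forces $l=j$. So the $j$-th column of $Q$ is $\pm\iota_j$, and that of $B$ is $\pm b_j$. ∎

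**Proof of Proposition 4.** Let $\Phi$ be the standard normal distribution of $(\xi,\zeta)$, and let $\chi_t(A)\in L^2(\Phi)^n$ have the elements
$$(\xi,\zeta)\mapsto e_{it}\exp(\mathrm i\,\xi'e_{-it}+\mathrm i\,\zeta'z_t).$$
Then $M_T(A)=\|T^{-1}\sum_t\chi_t(A)\|^2$. The map $A\mapsto\chi_t(A)$ is continuous on the compact set $\mathbb A$ and bounded in norm by $\sqrt n\,|u_t|$. The ergodic theorem for integrable random elements of a separable Banach space gives $\sup_A|M_T(A)-M(A)|\to0$ almost surely, where $M(A)=\|E[\chi_t(A)]\|^2$ is continuous.

If $M(A)=0$, then $E[e_{it}\mid e_{-it},z_t]=0$ for all $i$. The innovations are then uncorrelated and have positive variances. So $A$ is invertible, and $A^{-1}$ with rescaled columns belongs to $\mathcal I$.

Let $A^*$ be $B_0^{-1}$ with rows scaled to unit length. The $\chi_t(A^*)$ are square integrable martingale differences, so $E[M_T(A^*)]=O(1/T)$. By the definition of $\hat A$,
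$$M_T(\hat A)+\lambda_T\,\rho(\operatorname{adj}\hat A)\le M_T(A^*)+\lambda_T\,\rho(B_0).$$
Since $\lambda_T\to0$, it follows that $M(\hat A)\to0$ in probability. Since $T\lambda_T\to\infty$ and $\rho$ takes integer values, it also follows that
$$P\big(\rho(\operatorname{adj}\hat A)\le\rho(B_0)\big)\to1.\tag{10}$$

The set $\{A\in\mathbb A:\rho(\operatorname{adj}A)\le\rho(B_0)\}$ is compact because $\rho$ is lower semicontinuous. By Proposition 3, $M$ vanishes on this set only at $A^*$ and its row sign changes. Hence $\hat A$ converges in probability to $A^*$ up to row signs. The sample second moments of $u_t$ converge as well, which proves the first statement.

With probability tending to one, $\hat B$ is therefore non-zero wherever $B_0$ is, so it violates all $\rho(B_0)$ invalid restrictions. By (10), it violates no other restriction. This proves the second statement. ∎
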